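# No Worse than a Gaussian: Sharp Limits on Score Rescaling and Guarantees for Density Guidance

Claude

*Autonomous unpublished manuscript*

## Abstract

Density guidance adjusts the detail of generated images by multiplying the score by a factor close to one. It rests on the unproved premise that guided samples remain typical for the model. We study this premise for arbitrary bounded data distributions.

We first consider time-dependent factors that stay on one side of one. In a deterministic or stochastic sampler, such a factor changes the output law no more than the corresponding rescaling changes a Gaussian. The bound is sharp in every dimension and every $f$-divergence. It extends to learned scores and finite steps, up to the one-step errors of the unguided solver.

We then treat the singular, state-dependent samplers of Karczewski et al. (2025), with exact scores and a fixed guidance window of bounded signal-to-noise ratio. Implicit density guidance and its exact stochastic version break down with exponentially small probability, and events that are rare under the model stay rare, uniformly in the dimension. Deterministic control of the log-density has the same guarantee when the requested rate is Lipschitz in the log-density and differs from the natural rate by a sub-Gaussian error of order $\sqrt D$. A two-class example shows that some such condition is needed.

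## 1. Introduction

Several popular controls for diffusion models amount to a small rescaling. One can scale the latent code (Song et al., 2021), the injected noise (Karras et al., 2022), or the predicted score (Ning et al., 2024; Xu et al., 2025). Karczewski et al. (2025) derived a state-dependent rescaling, *density guidance*, that prescribes how the log-density evolves along a trajectory and thereby changes image detail.

A prescribed log-density does not make a sample realistic. A level set is a hypersurface in $\mathbb R^D$, and a sampler could land on a part of it that the model almost never visits. Karczewski et al. choose their guidance strength to avoid this. Their justification is a central limit theorem, proved for Gaussians and finite Gaussian mixtures, which concerns *unguided* samples. What can be said about the guided ones?

The standard tools do not answer this question. Girsanov's theorem needs noise in the direction of the perturbation, and density guidance has none, even in its stochastic form. Trajectory comparisons need a Lipschitz score, but the normalized score Jacobian can reach order $D$ on nearly every trajectory (Gao and Jiao, 2026). The guidance field is also singular at every critical point of the density.

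We follow the probability of an event through the sampler instead of following a trajectory. Our contributions are:

- a sharp Gaussian comparison for one-signed, time-dependent rescaling, with a version for learned scores and finite steps (Section 3);
- a Gaussian bound with error $O(D^{-1/2})$ for implicit density guidance (Section 4.1);
- a typicality guarantee for exact log-density control under a fluctuation condition, and a counterexample without it (Section 4.2);
- a typicality guarantee for the exact form of stochastic density guidance (Section 5).

The last three assume bounded data, exact scores and a bounded signal-to-noise ratio on the guidance window. No result assumes that the data have a density or any smoothness, convexity or manifold structure.

## 2. Background

### 2.1 Diffusion models

Let $X\in\mathbb R^D$ be the data, with $\|X\|\le\rho\sqrt D$. Pixels in $[-1,1]$ give $\rho=1$. Let $Z\sim\mathcal N(0,I_D)$ be independent of $X$. After division by the signal coefficient, the usual forward processes take the form $X+\sigma Z$.

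Guidance acts on a window of noise levels $\sigma_t=\sigma_0e^{-t}$, $0\le t\le T$. Our time *increases* during sampling, and $2T$ is the length of the window in log-SNR. Write $p_t$ for the density of $X+\sigma_tZ$, and put $\mathrm{snr}_t=\rho^2/\sigma_t^2$. The probability-flow ODE and its continuity equation are

$$\dot x_t=v_t(x_t),\qquad v_t=\sigma_t^2\nabla\log p_t,\qquad \partial_tp_t=-\operatorname{div}(p_tv_t).\tag{1}$$

Every sampler starts from $x_0\sim p_0$, which is the law that exact unguided sampling delivers at the top of the window. Another initial law changes each probability by at most its total variation distance from $p_0$. Scores are exact except in Theorem 2, and all schedules are smooth on $[0,T]$.

### 2.2 Density guidance

Define

$$n_t=\|\sigma_t\nabla\log p_t\|^2,\qquad a_t=-\sigma_t^2\Delta\log p_t,\qquad h_t=n_t-a_t=\sigma_t^2\frac{\Delta p_t}{p_t}.$$

Multiplying the score by $1+\delta_t(x)$ gives

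$$\dot x_t=(1+\delta_t)v_t,\qquad \frac{d}{dt}\log p_t(x_t)=a_t+\delta_tn_t.\tag{2}$$

Karczewski et al. use two choices of $\delta$:

$$\text{implicit:}\quad\delta_t=\frac{\sqrt{2D}\,z}{n_t},\qquad\qquad\text{explicit:}\quad\delta_t=\frac{b_t(\log p_t)-a_t}{n_t}.\tag{3}$$

In the implicit rule, $z=\Phi^{-1}(q)$, where $q$ is the nominal quantile and $\Phi$ is the standard normal distribution function. The explicit rule forces $\ell_t=\log p_t(x_t)$ to solve the scalar equation $\dot\ell_t=b_t(\ell_t)$. Explicit quantile matching asks that the solutions of this equation be the quantile curves of $\log p_t$.

Both rules are smooth on $\{n_t>0\}$. A run *fails* if it leaves every compact subset of this set by time $T$.

### 2.3 Measuring typicality

A *test* is a measurable function $f:\mathbb R^D\to[0,1]$. We compare

$$P(f)=\int f\,p_T\qquad\text{and}\qquad Q(f)=\mathbb E f(x_T),$$

where $x_T$ is the guided output. **A failed run counts as $f=1$.** In particular, $Q(0)$ is the failure probability.

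An upper bound for all tests gives a lower bound when applied to $1-f$. It also survives any processing applied to both laws, such as the remaining unguided steps or a latent decoder. Our bounds therefore apply to the final images.

Throughout, $M\ge1$ is an upper bound for $\mathrm{snr}_T$ and, where it appears, for $|z|$. The constants $C,c>0$ depend only on $M$ and may change from line to line.

## 3. Rescaling the score: how much can it change?

We begin with a factor that depends only on time:

$$dx_t=(1+\delta_t+\varphi_t^2)\,v_t(x_t)\,dt+\sqrt2\,\varphi_t\sigma_t\,dW_t.\tag{4}$$

When $\delta=0$, this sampler has marginals $p_t$ for every noise strength $\varphi$. Scaling either its score or its noise produces another sampler of the form (4).

The benchmark is *prior guidance*, which multiplies a Gaussian latent code by $e^{-\theta}$. Let $G_\theta(\alpha)$ be the largest mean under $\mathcal N(0,e^{-2\theta}I_D)$ of a test that has mean $\alpha$ under $\mathcal N(0,I_D)$. If $F$ is the $\chi^2_D$ distribution function, the Neyman–Pearson lemma gives

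$$G_\theta(\alpha)=F\big(e^{2\theta}F^{-1}(\alpha)\big)\qquad(\theta\ge0).$$

For $\theta\le0$, replace $F$ by $1-F$. We set $G_\theta(\alpha)=1$ for $\alpha\ge1$.

**Theorem 1 (Gaussian comparison).** *Let $X$ be bounded. Suppose that $\delta_t$ in (4) does not change sign, and put $\theta=\int_0^T\delta_t\,dt$. For every $\varphi$ and every test $f$,*

$$Q(f)\le G_\theta(P(f)).\tag{5}$$

*When $X=0$ and $\varphi=0$, the bound is attained at every value of $P(f)$.*

By the theorem of Blackwell (1953), (5) is equivalent to the existence of a single Markov kernel that maps $\mathcal N(0,I_D)$ to $P$ and $\mathcal N(0,e^{-2\theta}I_D)$ to $Q$. Every $f$-divergence between $Q$ and $P$ is therefore at most its Gaussian value. For example,

$$\mathrm{KL}(Q\|P)\le\tfrac D2(e^{-2\theta}-1+2\theta),\qquad \mathrm{KL}(P\|Q)\le\tfrac D2(e^{2\theta}-1-2\theta).$$

> **Gaussian comparison.** For bounded data, a one-signed rescaling of the score of total size $\theta$ is no easier to detect than a rescaling of the latent code by $e^{-\theta}$.

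The reason is the identity

$$h_t(x)=\mathbb E\big[\|Z\|^2-D\mid X+\sigma_tZ=x\big].\tag{6}$$

Up to normalization, $h_t$ is the statistic whose normality Karczewski et al. investigate. It is also the rate at which rescaling changes probabilities. By (6), it is never more dispersed than a centered $\chi^2_D$ variable, and this domination replaces normality (Appendix B).

### What if the score is learned?

A DDIM step from $\sigma$ to $\sigma'$ with its predicted noise multiplied by $\eta$ is exactly an *unguided* DDIM step from $\sigma$ to $\sigma-\eta(\sigma-\sigma')$, provided this level is positive. This suggests a statement that treats the solver as a black box. Write $p^\sigma$ for the law of $X+\sigma Z$.

**Theorem 2 (Learned scores and finite steps).** *Let $X$ have any distribution. Fix noise levels $\sigma_0,\dots,\sigma_J>0$, Markov kernels $K_1,\dots,K_J$, and numbers $\theta_1,\dots,\theta_J$ of one sign. Put*

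$$\theta=\sum_j\theta_j,\qquad \epsilon=\sum_j\mathrm{TV}\big(p^{\sigma_{j-1}}K_j,\ p^{\sigma_je^{-\theta_j}}\big).$$

*Then $Q=p^{\sigma_0}K_1\cdots K_J$ and $P=p^{\sigma_J}$ satisfy, for every test $f$,*

$$Q(f)\le G_\theta(P(f)+\epsilon)+\epsilon.$$

For rescaled DDIM, each term of $\epsilon$ is the error of one unguided step started from a training marginal. No assumption is made about the accuracy of the network under the guided law.

### Is the scale $D^{-1/2}$ only a worst case?

Theorem 1 is dimension-free when $|\theta|=O(D^{-1/2})$. For data of constant norm, this scale is always the limit of deterministic guidance.

**Proposition 1.** *Suppose $\|X\|=\rho\sqrt D$. For $L>0$, let $E_t$ be the set on which both $\big|\|x\|^2-(\rho^2+\sigma_t^2)D\big|$ and $|x\cdot v_t(x)+\sigma_t^2D|$ are at most $L\sigma_t^2\sqrt D$. Then $p_t(E_t)\ge1-C/L^2$. If $\delta\in[-1,1]$ is constant and $|\delta|\sqrt D>L(2+\coth T)$, then every trajectory of (2) is outside $E_t$ at some time $t\le T$.*

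## 4. Density guided sampling

When $\delta$ depends on the state, its derivatives also change probabilities. These derivatives involve the curvature of $\log p_t$ along the score, for which there is no dimension-free bound.

The main observation is that large curvature makes $n_t$ grow. Let $r\ge0$ be the posterior variance of $Z$ in the direction of the score, and let $S$ be the posterior mean of $(\|Z\|^2-D)^2$. Along every unguided trajectory,

$$\frac{d}{dt}\log n_t\ \ge\ r-\frac{S}{n_t}.\tag{7}$$

The mean of $S$ is $2D$, and $n_t/D$ lies between two positive constants with high probability. Curvature can therefore be large only briefly. Appendices C and D use this by weighting $p_t$ with a suitable power of $n_t$.

### 4.1 Implicit quantile matching

**Theorem 3.** *Let $\|X\|\le\rho\sqrt D$ and $|z|,\mathrm{snr}_T\le M$. Run (2) with the implicit rule, and put*

$$\mu=|z|\,(2T+\mathrm{snr}_T-\mathrm{snr}_0),\qquad \epsilon=\frac{C(1+T)}{\sqrt D}.$$

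*For every test $f$,*

$$Q(f)\le\Phi\big(\Phi^{-1}(P(f)+\epsilon)+\mu\big)+\epsilon,\tag{8}$$

*where $\Phi^{-1}(\alpha)=\infty$ for $\alpha\ge1$.*

> **Implicit density guidance.** On a fixed window and up to $O(D^{-1/2})$, the guided model is no easier to tell from the original than $\mathcal N(\mu,1)$ is from $\mathcal N(0,1)$.

The theorem covers the original rule, with no clipping of its denominator. It applies to every statistic of the output, including PNG size and perceptual scores. As $D\to\infty$ with $T$ and $M$ fixed, the guided median of any such statistic lies between its unguided quantiles of levels $\Phi(-\mu)-o(1)$ and $\Phi(\mu)+o(1)$.

The term $2|z|T$ cannot be improved. For $X=0$ we have $n_0\sim\chi^2_D$ and $\dot n_t=-2\sqrt{2D}\,z$. Thus $n_T$ is shifted by $2|z|T$ standard deviations, and threshold tests attain (8) as $D\to\infty$. We do not know whether the SNR term is optimal.

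### 4.2 Explicit log-density control

The explicit rule must cancel the fluctuations of $a_t$. It can do so safely when they are of order $\sqrt D$.

**Theorem 4.** *Let $\|X\|\le\rho\sqrt D$ and $\mathrm{snr}_T\le M$. Let $b_t(\ell)$ be smooth, and suppose that for all $t$ and $\ell$,*

$$|\partial_\ell b_t(\ell)|\le M,\qquad \mathbb E_{p_t}\exp\frac{(b_t(\log p_t)-a_t)^2}{MD}\le2.\tag{9}$$

*Run (2) with the explicit rule. Put $\gamma=e^{-CT}$ and $\epsilon=(1+T)e^{-cD}$. For every test $f$,*

$$Q(f)\le C\,(P(f)+\epsilon)^\gamma\qquad\text{and}\qquad P(f)\le C\,(Q(f)+\epsilon)^\gamma.\tag{10}$$

Fix $T$ and $M$. Taking $f=0$ shows that the sampler follows the prescribed log-density exactly, except with probability exponentially small in $D$. The first inequality says that rare events stay rare. The second says that sets of substantial probability are not lost.

For example, suppose that the pixels lie in $[-\rho,\rho]$ and form independent patches of bounded size, with arbitrary laws. Then $a_t=D-\operatorname{tr}\operatorname{Cov}(Z\mid x)$ is a sum of independent bounded terms. Hoeffding's inequality gives (9), for a suitable $M$, whenever $b_t$ does not depend on $\ell$ and is within $O(\sqrt D)$ of $\mathbb E_{p_t}a_t$.

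Without a condition of this kind, quantile matching is incompatible with typicality, however it is implemented.

**Proposition 2.** *There are a fixed window and, for each even $D$, a data distribution on $[-1,1]^D$ with the following properties. Put $\Psi(x)=\frac2D\sum_{i\le D/2}x_i$.*

1. *The slab $\{|\Psi|\le1/2\}$ has exponentially small $p_t$-probability, uniformly in $t$.*
2. *There is a set $A$ with $P(A)\to0$ for which the following holds. If a sampler has continuous paths and preserves the quantile of $\log p_t$, then with probability tending to one it ends in $A$ or reaches the center $\{\Psi=0\}$ of the slab.*

The example has two classes whose likelihoods change order as the noise decreases (Appendix E).

## 5. Stochastic density guidance

Let $\Pi_t(x)$ be the projection onto the hyperplane orthogonal to the score. The exact stochastic sampler, derived in the appendix of Karczewski et al., is

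$$dx_t=\Big(1+\delta_t-\varphi_t^2\,\frac{\operatorname{tr}(\Pi_t\nabla^2\log p_t)}{\|\nabla\log p_t\|^2}\Big)v_t\,dt+\sqrt2\,\varphi_t\sigma_t\Pi_t\,dW_t.\tag{11}$$

Its log-density still evolves as in (2). The noise moves the sample within a level set, but it does not preserve $p_t$ in general. It is reversible for $p_t\sqrt{n_t}$. With this same weight, the curvature term turns out to have a favorable sign.

**Theorem 5.** *Let $\|X\|\le\rho\sqrt D$ and $|z|,\mathrm{snr}_T\le M$. Run (11) with the implicit rule and any noise schedule $\varphi$. Put*

$$\gamma=e^{-CT},\qquad \epsilon=\Big(1+T+\int_0^T\varphi_t^2\,dt\Big)e^{-cD}.$$

*For every test $f$, we have $Q(f)\le C\,(P(f)+\epsilon)^\gamma$.*

The noise may be injected early or late, and its strength may grow polynomially with $D$. Taking $\varphi=0$ shows that, on a fixed window, the sampler of Theorem 3 also fails with only exponentially small probability.

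## 6. Related work

**Density control.** The samplers (3) and (11), and the idea that $h_t$ governs typicality, are due to Karczewski et al. (2025). Zilberstein et al. (2026) combine the implicit rule with classifier-free guidance. For Gaussian data they compute its log-density shift and observe that $q$ is not a calibrated quantile. Our sharpness example in Section 4.1 is a degenerate case of that calculation. Xu et al. (2025) derive rescaling schedules from simple distributions, and Li et al. (2026) pair score scaling with a shift of the noise level. We are not aware of an earlier distribution-free bound of the form (5), (8) or (10) for these samplers.

**Perturbed samplers.** Girsanov arguments (Chen et al., 2023) apply to (4) when $\varphi>0$, with a bound that diverges as $\varphi\to0$. For ODEs, Huang et al. (2024) control total variation through an $L^1$ estimate for the transport equation. At the strength used in density guidance, total variation can be of order one, so such an estimate does not control rare events. Benton et al. (2024) and Gao and Jiao (2026) bound posterior covariances on average over unguided marginals. Inequality (7) is pointwise, and its guided analogue lets us work away from those marginals.

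**Methods.** Identity (6) is a form of the second-order Tweedie formula (Efron, 2011). The composition of power functions in Theorem 2 is the group-privacy argument of Dong et al. (2022), and (8) has the form of the Gaussian shift inequality (Kuelbs and Li, 1998). Deducing non-explosion and quasi-invariance from an exponentially integrable divergence goes back to Cruzeiro (1983). Here the divergence has no dimension-free exponential bound, and the reweighting by $n_t$ supplies a one-sided substitute.

## 7. Conclusion

For bounded data, the worst case of one-signed, time-dependent score rescaling is exactly Gaussian. With exact scores on a fixed window of bounded SNR, implicit density guidance stays typical with no further assumption on the data, with or without noise. Explicit control needs an additional condition.

These results limit how much guidance can change a distribution. They do not say in which direction image detail moves, and the exponent $\gamma$ deteriorates on long windows. We have not treated learned scores for the state-dependent rules, the explicit rule with noise, or the practical approximation of (11) that replaces its trace by the full Laplacian.

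## Impact statement

This work is theoretical. Its guarantees compare a guided model with the original one, so they give no protection against harmful outputs that the original model already produces.

## Appendix A. Auxiliary results

We often omit the subscript $t$. Expectations and $L^m$ norms of functions of $x$ are taken under $p_t$. Let $I=\Phi'\circ\Phi^{-1}$, with $I(0)=I(1)=0$. This function is concave and symmetric about $1/2$.

It suffices to prove our inequalities for smooth tests that are constant outside a compact set and bounded away from $0$ and $1$. Such tests are dense among all tests in $L^1$ of any finite measure.

We use the standard backward equation (Kunita, 1990). Suppose that the coefficients of an SDE with generator $\mathcal A$, a bounded function $V$ and a bounded function $u_T$ are smooth, with bounded spatial derivatives of all positive orders. Then

$$u_t(x)=\mathbb E\big[u_T(x_T)e^{-\int_t^TV}\mid x_t=x\big]$$

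is $C^{1,2}$, has bounded first and second spatial derivatives, and solves $(\partial_t+\mathcal A-V)u=0$. Ellipticity is not required.

### A.1 Posterior identities

Condition on $X+\sigma Z=x$, and write $\hat Z=\mathbb E[Z\mid x]$ and $\xi=\|Z\|^2-D$. Differentiating the Gaussian kernel gives $v=-\sigma\hat Z$, $n=\|\hat Z\|^2$ and (6). Where $n>0$, define

$$r=\frac{\operatorname{Var}(\hat Z\cdot Z\mid x)}{n},\qquad k=\frac{\operatorname{Cov}(\xi,\hat Z\cdot Z\mid x)}{n},\qquad S=\mathbb E[\xi^2\mid x].$$

By Cauchy–Schwarz, $h^2\le S$ and $k^2\le rS/n$. Hence, for every $w>0$,

$$|k|\le wr+\frac{S}{4wn}.\tag{12}$$

Let a dot on a function of $(t,x)$ denote $\partial_t+(1+\delta)v\cdot\nabla$.

**Lemma A.1.** *We have*

$$v\cdot\nabla\log p=n,\qquad v\cdot\nabla n=2n(r-1),\qquad v\cdot\nabla a=n(2r-k),$$

$$\dot n/n=-2\delta+2(1+\delta)r-2k.\tag{13}$$

*Proof.* The first identity is the definition of $n$. For a polynomial $H$, Bayes' formula gives

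$$\sigma\nabla\,\mathbb E[H(Z)\mid x]=\mathbb E[\nabla H(Z)\mid x]-\operatorname{Cov}(H(Z),Z\mid x).\tag{14}$$

Thus $\sigma\nabla\hat Z=I_D-\operatorname{Cov}(Z\mid x)$ and $\sigma\nabla h=2\hat Z-\operatorname{Cov}(\xi,Z\mid x)$. Since $v=-\sigma\hat Z$, we obtain $v\cdot\nabla n=2n(r-1)$ and $v\cdot\nabla h=n(k-2)$. Their difference is $v\cdot\nabla a$.

By (1), $\partial_t\log p=-h$. Therefore $\partial_tn=-2n-2v\cdot\nabla h=2n(1-k)$. Adding $(1+\delta)v\cdot\nabla n$ gives (13). ∎

Taking $\delta=0$ in (13) and $w=1/2$ in (12) proves (7).

### A.2 Estimates under the model

**Lemma A.2.** *Put $\kappa_t=(1+\mathrm{snr}_t)^{-1}$ and $\kappa=(1+M)^{-1}$.*

1. *$p_t\{n/D\notin(\kappa/2,2)\}\le Ce^{-cD}$, and $\|(\kappa_tD-n)^+\|_2\le C\sqrt D$.*
2. *$\|S/D\|_m\le Cm$ for $1\le m\le D$.*
3. *$\int_0^T\mathbb E[nr]\,dt\le D(1+2T)$.*
4. *Every test $f$ satisfies $|\mathbb E[fh]|\le\sqrt{2D}\,I(\mathbb Ef)+C_0$, where $C_0$ is an absolute constant.*

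*Proof.* (1) Let $y=X/\sigma+Z$. A Gaussian integral, conditional on $X$, gives for $\lambda>0$

$$\mathbb Ee^{-\lambda(y\cdot Z-D)}\le e^{\lambda D}(1+2\lambda)^{-D/2}e^{\lambda^2MD/2}\le e^{\lambda^2D(1+M/2)}.$$

By Jensen's inequality, the same bound holds with $y\cdot\hat Z$ in place of $y\cdot Z$. For $0<\tau\le1/4$, it follows that $y\cdot\hat Z>(1-\tau)D$ except with probability $e^{-c\tau^2D}$. Gaussian concentration, conditional on $X$, gives $\|y\|<(1+\tau)\sqrt{D/\kappa_t}$ except with probability $e^{-\tau^2D/2}$. Since $n\ge(y\cdot\hat Z)^2/\|y\|^2$,

$$p_t\{n\le(1-4\tau)\kappa_tD\}\le2e^{-c\tau^2D}.$$

This yields the lower tail and, after integration, the $L^2$ bound. For the upper tail, use $n\le\mathbb E[\|Z\|^2\mid x]$, Jensen's inequality and the Chernoff bound for $\chi^2_D$.

(2) Jensen's inequality and the moment form of Bernstein's inequality give $\|S\|_m\le\|\xi\|_{2m}^2\le C(mD+m^2)$.

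(3) Along the unguided flow, (7) reads $nr\le\dot n+S$. In this form it also holds where $n=0$. The flow has marginals $p_t$, with $\mathbb En_T\le D$ and $\mathbb ES=2D$. Integrate in time and take expectations.

(4) For i.i.d. variables with a finite third moment, the normalized sum of $D$ terms is within $O(D^{-1/2})$ of a standard normal in the distance $W_1$ (Esseen, 1958). On an extended probability space there is therefore $N\sim\mathcal N(0,1)$ with $\mathbb E|\xi-\sqrt{2D}N|\le C_0$. By (6), $\mathbb E[fh]=\mathbb E[f\xi]$. Finally, $|\mathbb E[fN]|\le I(\mathbb Ef)$, because threshold functions of $N$ are extremal. ∎

### A.3 A differential inequality with errors

**Lemma A.3.** *Let $\alpha:[0,T]\to[0,1]$ be $C^1$ and satisfy $-\dot\alpha_t\le m_tI(\alpha_t)+\epsilon_t$, with $m_t,\epsilon_t\ge0$ integrable. Put $\mu=\int_0^Tm_t\,dt$ and $\epsilon=\int_0^T\epsilon_t\,dt$, and assume $\epsilon>0$. Then*

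$$\alpha_0\le\Phi\big(\Phi^{-1}(\alpha_T+\epsilon)+\mu\big)+\epsilon.$$

*Proof.* We may assume $\alpha_T+\epsilon<1$. Define

$$\beta_t=\Phi\Big(\Phi^{-1}(\alpha_T+\epsilon)+\int_t^Tm_u\,du\Big),\qquad d_t=\alpha_t-\beta_t.$$

Then $-\dot\beta=mI(\beta)$, and concavity gives $-\dot d\le mI'(\beta)d+\epsilon_t$. Equivalently,

$$-\frac{d}{dt}\,\frac{d_t}{I(\beta_t)}\le\frac{\epsilon_t}{I(\beta_t)}.$$

Since $\beta$ is monotone and $I$ is concave, $1/I(\beta_t)\le1/I(\beta_0)+1/I(\beta_T)$. Integrating and using $d_T=-\epsilon$ gives $d_0\le\epsilon$. ∎

## Appendix B. Derivation of the Gaussian comparison

### B.1 Proof of Theorem 1

Since $v=\mathbb E[X\mid x]-x$ and $X$ is bounded, all spatial derivatives of $v$ of positive order are bounded. The function $f_t(x)=\mathbb E[f(x_T)\mid x_t=x]$ therefore solves

$$\partial_tf_t+(1+\delta_t)v\cdot\nabla f_t+\varphi_t^2\sigma_t^2\,p^{-1}\operatorname{div}(p\nabla f_t)=0.$$

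Set $\alpha_t=\int f_tp_t\in(0,1)$, so that $\alpha_0=Q(f)$ and $\alpha_T=P(f)$. The density has Gaussian tails, so we can integrate by parts. The last term integrates to zero against $p$, and (1) and (6) give

$$\dot\alpha_t=\delta_t\,\mathbb E[f_th]=\delta_t\,\mathbb E\big[f_t(X+\sigma_tZ)\,\xi\big].\tag{15}$$

Put $\psi(s)=2sF'(s)$, so that $\psi'(s)=(D-s)F'(s)$. Consider all $[0,1]$-valued random variables $Y$ of a given mean. The quantity $\mathbb E[Y\xi]$ is smallest for $Y=\mathbf 1\{\|Z\|^2\le s\}$, where it equals $-\psi(s)$. It is largest for $Y=\mathbf 1\{\|Z\|^2>s\}$, where it equals $\psi(s)$. In each case the mean determines $s$.

If $\delta\ge0$, write $\alpha_t=F(s_t)$. Then (15) gives $\dot s_t\ge-2\delta_ts_t$, so $s_0\le e^{2\theta}s_T$.

If $\delta\le0$, write $\alpha_t=1-F(s_t)$. Then (15) gives $\dot s_t\le-2\delta_ts_t$, so $s_0\ge e^{2\theta}s_T$.

In both cases $\alpha_0\le G_\theta(\alpha_T)$. When $X=0$ and $\varphi=0$, we have $x_T=e^{-T-\theta}x_0$. After division by $\sigma_T$, the pair $(P,Q)$ is the Gaussian pair that defines $G_\theta$. ∎

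### B.2 Proof of Theorem 2

Let $\epsilon_j$ be the $j$th term of $\epsilon$. Put $f_J=f$, $f_{j-1}=K_jf_j$ and $\alpha_j=p^{\sigma_j}(f_j)$. Applying the definition of $G_{\theta_j}$ to the test $y\mapsto\mathbb Ef_j(X+\sigma_jy)$ gives

$$\alpha_{j-1}\le G_{\theta_j}(\alpha_j)+\epsilon_j.$$

The claim is immediate unless $\beta_J:=\alpha_J+\epsilon$ lies in $(0,1)$. In that case define $\beta_{j-1}=G_{\theta_j}(\beta_j)$, and let $s_j$ be the $\chi^2$ threshold corresponding to $\beta_j$. Then $s_{j-1}=e^{2\theta_j}s_j$, so

$$\beta_0=G_\theta(\beta_J),\qquad G_{\theta_j}'(\beta_j)=\frac{\psi(s_{j-1})}{\psi(s_j)}.$$

Each $G_{\theta_j}$ is concave. The differences $d_j=\alpha_j-\beta_j$ therefore satisfy

$$\frac{d_{j-1}}{\psi(s_{j-1})}\le\frac{d_j}{\psi(s_j)}+\frac{\epsilon_j}{\psi(s_{j-1})}.$$

The sequence $s_j$ is monotone and $\psi$ is unimodal, so $1/\psi(s_j)\le1/\psi(s_0)+1/\psi(s_J)$. Summing and using $d_J=-\epsilon$ gives $d_0\le\epsilon$. ∎

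### B.3 Proof of Proposition 1

After division by $\sigma^2$, the two quantities that define $E_t$ are $|\xi+2X\cdot Z/\sigma|$ and $|\mathbb E[\xi+X\cdot Z/\sigma\mid x]|$. Both have second moment at most $CD$, so Chebyshev's inequality gives the first claim.

Along (2),

$$\frac d{dt}\big(\|x_t\|^2-\sigma_t^2D\big)=-2\delta\sigma_t^2D+2(1+\delta)(x_t\cdot v_t+\sigma_t^2D).$$

If $x_t\in E_t$ for all $t$, integration yields

$$|\delta|D(\sigma_0^2-\sigma_T^2)\le L\sqrt D\,\big[\sigma_0^2+\sigma_T^2+2(\sigma_0^2-\sigma_T^2)\big].$$

This is $|\delta|\sqrt D\le L(2+\coth T)$, contrary to the assumption. ∎

## Appendix C. A weighted identity for singular samplers

We now work under the hypotheses of Theorem 3, 4 or 5. We may assume that $D$ is large in terms of $M$, since otherwise the conclusions follow by increasing $C$.

### C.1 The generator

The generator of (11) is $\mathcal A=(1+\delta)v\cdot\nabla+\varphi^2\mathcal L$, where

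$$\mathcal Lf=\frac{\sigma^2}{p\sqrt n}\operatorname{div}\big(p\sqrt n\,\Pi\nabla f\big).\tag{16}$$

To check this, let $\nu=\nabla\log p/\|\nabla\log p\|$. Then

$$\operatorname{div}\Pi=-(\operatorname{div}\nu)\nu-(\nu\cdot\nabla)\nu,\qquad(\nu\cdot\nabla)\nu=\Pi\nabla\log\sqrt n,\qquad\Pi\nabla\log p=0.$$

The drift of $\mathcal L$ is therefore $-\sigma^2(\operatorname{div}\nu)\nu$. Since $\operatorname{div}\nu=\operatorname{tr}(\Pi\nabla^2\log p)/\|\nabla\log p\|$, this agrees with (11). The deterministic sampler (2) is the case $\varphi=0$.

### C.2 The divergence of the guidance field

Put $g=p^{-1}\operatorname{div}(p\,\delta v)=\delta h+v\cdot\nabla\delta$, and write $b'=\partial_\ell b_t(\log p)$. Lemma A.1 gives

$$g=\delta(h+2-2r)\qquad\text{for the implicit rule},\tag{17}$$

$$g=\delta(h+2)+b'-2(1+\delta)r+k\qquad\text{for the explicit rule}.\tag{18}$$

Define the open set

$$\Omega_t=\{\kappa/2<n/D<2,\ |\delta|<1/2\}.$$

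Then $p_t(\Omega_t^c)\le Ce^{-cD}$. The condition on $n$ is handled by Lemma A.2(1). Given that condition, $|\delta|<1/2$ is automatic for the implicit rule. For the explicit rule, its failure forces $|b-a|\ge\kappa D/4$, which has exponentially small probability by (9).

### C.3 Localization

The set $\mathcal K=\{(t,x):\kappa/8\le n_t(x)/D\le4\}$ is compact, because $\|x\|\le\sigma\sqrt n+\rho\sqrt D$. Define $Q^*(f)$ in the same way as $Q(f)$, but count every run that is ever outside $\mathcal K$ as $f=1$. Then

$$Q(f)\le Q^*(f)\le Q(f)+Q^*(0).\tag{19}$$

For $j\in\{0,\frac12,2\}$, fix a smooth function $w_j:\mathbb R\to[0,1]$ that is supported in $[\kappa/4,3]$ and satisfies $w_j(y)=(y/3)^j$ on $[\kappa/2,2]$. Set $\omega=w_j(n/D)$.

**Lemma C.1.** *Suppose that $\varphi=0$ or $j=1/2$, and let $f$ be a smooth test as in Appendix A. There are tests $f_t^\lambda$, indexed by $\lambda>0$, such that*

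$$f_T^\lambda=f,\qquad\lim_{\lambda\to\infty}\int f_0^\lambda p_0=Q^*(f).$$

*The function $\alpha_t=\int f_t^\lambda\omega_tp_t$ is $C^1$ and, uniformly in $\lambda$,*

$$\Big|\dot\alpha_t-\mathbb E\big[\mathbf 1_{\Omega_t}f_t^\lambda\,\omega\,(g+j\dot n/n)\big]\Big|\le C(1+\varphi_t^2)e^{-cD}.\tag{20}$$

*Proof.* Multiply the drift and diffusion coefficients by a smooth cutoff that equals one near $\mathcal K$ and has compact support in $\{n>0\}$. Let $\tilde x$ solve the resulting equation. Choose a smooth function $V\ge0$ of $n/D$ that vanishes exactly on $[\kappa/8,4]$ and equals one outside $[\kappa/16,5]$. Define

$$f_t^\lambda(x)=1-\mathbb E\big[(1-f(\tilde x_T))\,e^{-\lambda\int_t^TV}\mid\tilde x_t=x\big].$$

As $\lambda\to\infty$, the exponential converges to the indicator that the path stays in $\mathcal K$. Until it leaves $\mathcal K$, the path coincides with that of the original sampler. This proves the stated limit.

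On $\mathcal K$ we have $(\partial_t+\mathcal A)f^\lambda=0$, and $\omega$ is supported inside $\mathcal K$. Integrating by parts with (1) and (16) gives

$$\dot\alpha_t=\mathbb E\Big[f_t^\lambda\Big(\dot\omega+\omega g-\varphi^2\sqrt n\,\mathcal L(\omega/\sqrt n)\Big)\Big].$$

On $\Omega_t$ we have $\dot\omega=j\omega\dot n/n$. The last term vanishes there, because either $\varphi=0$ or $\omega/\sqrt n$ is constant.

It remains to bound the contribution of $\Omega_t^c$. On $\mathcal K$, the posterior of $Z$ is supported in a ball of radius $C\sqrt D$. By (14), the quantities $h$, $r$, $k$, $\sigma^2\nabla^2\log p$, $\sigma\nabla n$ and $\sigma^2\nabla^2n$ are bounded there by $CD^C$. By (13), (17) and (18), the integrand is at most $CD^C(1+\varphi^2+|\delta|)\mathbf 1_{\mathcal K}$ in absolute value. For both rules, $\|\delta\mathbf 1_{\mathcal K}\|_2\le C$. Cauchy–Schwarz and the bound on $p_t(\Omega_t^c)$ now give (20). ∎

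Since $(\kappa/6)^j\mathbf 1_{\Omega_t}\le\omega_t\le1$, the endpoint values satisfy

$$\alpha_T\le P(f),\qquad Q^*(f)\le(6/\kappa)^j\lim_{\lambda\to\infty}\alpha_0+Ce^{-cD}.\tag{21}$$

We drop the superscript $\lambda$ from now on.

## Appendix D. Proofs for density guidance

### D.1 Proof of Theorem 3

Take $j=0$ and $\varphi=0$. Let $\zeta=\mathbf 1_{\Omega_t}\min(1,\kappa_tD/n)$, so that $0\le\zeta\le\omega$. By (17),

$$\mathbf 1_{\Omega_t}g=\frac{\sqrt{2D}\,z}{\kappa_tD}\,\zeta h+R,\qquad|R|\le CD^{-3/2}\big[(\kappa_tD-n)^+|h|+n(r+1)\big].$$

We have $\|h\|_2\le\sqrt{2D}$ and $\mathbb En\le D$. Parts (1) and (3) of Lemma A.2 therefore give

$$\int_0^T\mathbb E|R|\,dt\le\frac{C(1+T)}{\sqrt D}.\tag{22}$$

Suppose first that $\alpha_t\le1/2$. Then $\mathbb E[f_t\zeta]\le\alpha_t$, and Lemma A.2(4) gives

$$|\mathbb E[f_t\zeta h]|\le\sqrt{2D}\,I(\alpha_t)+C_0.$$

Suppose instead that $\alpha_t>1/2$. Then $\mathbb E[(1-f_t)\zeta]\le1-\alpha_t$, so the same bound holds for $|\mathbb E[(1-f_t)\zeta h]|$. To return to $f_t$, note that

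$$0=\int\operatorname{div}(p\,\omega\delta v)=\mathbb E[\omega g+\delta v\cdot\nabla\omega]=\mathbb E[\mathbf 1_{\Omega_t}g]+O(e^{-cD}),$$

where the error is bounded as in Lemma C.1. Hence

$$\frac{\sqrt{2D}\,|z|}{\kappa_tD}\,|\mathbb E[\zeta h]|\le\mathbb E|R|+Ce^{-cD}.$$

In both cases, (20) yields

$$-\dot\alpha_t\le\frac{2|z|}{\kappa_t}I(\alpha_t)+2\,\mathbb E|R|+\frac C{\sqrt D}.$$

Since $\mathrm{snr}_t=\mathrm{snr}_0e^{2t}$, we have $\int_0^T2|z|\kappa_t^{-1}dt=\mu$. Lemma A.3, together with (22), (21) and (19), proves (8). ∎

### D.2 Proof of Theorems 4 and 5

Set $\Gamma=1+S/D$ for the implicit rule and $\Gamma=1+S/D+(b-a)^2/D$ for the explicit rule. By Lemma A.2(2) and (9),

$$\|\Gamma\|_m\le Cm\qquad(1\le m\le D).\tag{23}$$

On $\Omega_t$ we have $S/n\le C\Gamma$. Since $h^2\le S$, we also have $|\delta|(|h|+2)\le C\Gamma$ there.

**Step 1: choose the weight so that curvature has a favorable sign.** For Theorem 5, take $j=1/2$. On $\Omega_t$, equations (13) and (17), followed by (12) with $w=1/2$, give

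$$g+\frac{\dot n}{2n}=\delta(h+1)+(1-\delta)r-k\ \ge\ \delta(h+1)-\frac S{2n}\ \ge\ -C\Gamma.$$

For Theorem 4, where $\varphi=0$, take $j=2$. On $\Omega_t$, equations (13) and (18), followed by (12) with $w=1/3$, give

$$g+\frac{2\dot n}n=\delta(h-2)+b'+2(1+\delta)r-3k\ \ge\ \delta(h-2)+b'-\frac{9S}{4n}\ \ge\ -C\Gamma.$$

**Step 2: integrate.** Let $\epsilon_t$ be the right side of (20). Since $0\le f_t\omega\le1$, Hölder's inequality and (23) give

$$-\dot\alpha_t\le C\,\mathbb E[f_t\omega\Gamma]+\epsilon_t\le Cm\,\alpha_t^{1-1/m}+\epsilon_t\qquad(1\le m\le D).$$

Put

$$y_t=\alpha_t+e^{-D}+\int_0^t\epsilon_u\,du,\qquad L_t=\max\{1,\log(1/y_t)\}.$$

Then $1\le L_t\le D$. Choosing $m=L_t$ gives $y_t^{-1/m}\le e$, and hence $-\dot y_t\le CL_ty_t$. It follows that $\dot L_t\le CL_t$ almost everywhere, so $L_0\ge\gamma L_T$ with $\gamma=e^{-CT}$.

If $L_0>1$, then $\alpha_0\le e^{-L_0}\le y_T^\gamma$. If $L_0=1$, then $y_T^\gamma\ge e^{-\gamma L_T}\ge1/e$. In both cases,

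$$\alpha_0\le e\,y_T^\gamma.$$

By (21), after adjusting constants,

$$Q^*(f)\le C(P(f)+\epsilon)^\gamma.\tag{24}$$

With (19), this proves Theorem 5 and the first inequality in (10).

**Step 3: the reverse inequality.** For the explicit rule, take $j=0$. On $\Omega_t$, equation (18) and (12) with $w=1$ give

$$g\le\delta(h+2)+b'+\frac S{4n}\le C\Gamma.$$

Thus $\dot\alpha_t\le Cm\,\alpha_t^{1-1/m}+\epsilon_t$. Step 2 with time reversed gives $\alpha_T\le C(\alpha_0+\epsilon)^\gamma$.

Here $\alpha_T\ge P(f)-Ce^{-cD}$. By (19) and (24),

$$\lim_{\lambda\to\infty}\alpha_0\le Q^*(f)\le Q(f)+C\epsilon^\gamma.$$

Hence $P(f)\le C(Q(f)+\epsilon)^{\gamma^2}$. Doubling the constant in $\gamma=e^{-CT}$ gives both inequalities in (10) with the same exponent. ∎

## Appendix E. Quantile matching can leave the typical set

We prove Proposition 2. Draw a uniform sign, and set the first $D/2$ coordinates of $X$ equal to it. Given the sign, draw the other coordinates independently from $\nu^+$ or $\nu^-$. Here $\nu^+$ is uniform on $\{-1/2,1/2\}$ and $\nu^-$ is uniform on $[-1/2,1/2]$.

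**The window.** Let $H^\pm(\sigma)$ be the differential entropy of $\nu^\pm*\mathcal N(0,\sigma^2)$. As $\sigma\to\infty$, the standard low-SNR expansion gives

$$H^\pm(\sigma)=\tfrac12\log(2\pi e\sigma^2)+\frac{\operatorname{Var}\nu^\pm}{2\sigma^2}+o(\sigma^{-2}).$$

The variances are $1/4$ and $1/12$, so $H^+>H^-$ for large $\sigma$. As $\sigma\to0$, we have $H^+\to-\infty$ while $H^-\ge0$. Fix $\sigma_0>\sigma_T$ with $H^+(\sigma_0)>H^-(\sigma_0)$ and $H^+(\sigma_T)<H^-(\sigma_T)$.

**The slab.** Write $p_t=\frac12(p_t^++p_t^-)$. Under $p_t^\pm$, the variable $\Psi$ has law $\mathcal N(\pm1,2\sigma_t^2/D)$. This proves the first claim.

**The order of the classes.** We have $p_t\ge p_t^\pm/2$ and $\mathbb E_{p_t^\pm}[p_t/p_t^\pm]=1$. Thus $\log p_t-\log p_t^\pm$ is bounded in probability under $p_t^\pm$. The law of large numbers gives

$$D^{-1}\log p_t\ \longrightarrow\ -\tfrac14\log(2\pi e\sigma_t^2)-\tfrac12H^\pm(\sigma_t)\qquad\text{in }p_t^\pm\text{-probability}.$$

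Level sets of the nonconstant analytic function $p_t$ are null. There is therefore a superlevel set $U_t$ of $p_t$ with probability exactly $1/2$.

For $t\in\{0,T\}$, consider also the superlevel set of $D^{-1}\log p_t$ at the midpoint of the two limits. It is nested with $U_t$ and has probability $1/2+o(1)$. Up to sets of vanishing probability, it follows that

$$U_0=\{\Psi<0\},\qquad U_T=\{\Psi>0\}.$$

**Conclusion.** Let

$$A=(U_T\cap\{\Psi<0\})\cup(U_T^c\cap\{\Psi>0\}),$$

so that $P(A)\to0$. With probability tending to one, $x_0$ lies in $U_0\cap\{\Psi<0\}$ or in $U_0^c\cap\{\Psi>0\}$. A path that preserves its quantile has $x_T\in U_T$ exactly when $x_0\in U_0$. If the path is continuous and never reaches $\{\Psi=0\}$, it also preserves the sign of $\Psi$, and so it ends in $A$. ∎
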